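# A Uniform McDiarmid Inequality: VC Bounds for Nonlinear Statistics without Weak Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform convergence for statistics that are not sample averages, such as cross-validation errors and the performance of an algorithm on a random instance. McDiarmid's inequality controls one such statistic through its sensitivity to single observations. Known extensions to infinite classes need a cover in the supremum norm, a special algebraic form, or small second-order differences. We show that none of these is needed when the level sets of the statistics form a VC class. If every statistic has sensitivity $1/n$ and the level sets have VC dimension $v$, the uniform deviation is $O(\sqrt{v/n})$ under every product distribution, and this rate is optimal. For upper deviations, the result extends to the much weaker one-sided condition of the entropy method. As a consequence, pseudo-dimension bounds in data-driven algorithm design give guarantees from a single instance with independent components and low sensitivity. We also show that the interaction term in the Gaussian-complexity bound of Maurer and Pontil cannot be deleted.

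**Keywords:** uniform convergence, bounded differences, nonlinear statistics, VC dimension, cross-validation, algorithm configuration

## 1. Introduction

Let $X=(X_1,\dots,X_n)$ have independent coordinates. Hoeffding's inequality has two classical extensions. VC theory replaces one sample average by an infinite class of averages, at a cost of $\sqrt{v/n}$. McDiarmid's inequality (McDiarmid, 1989) replaces the average by one arbitrary function that moves by at most $1/n$ when a coordinate changes.

Learning often requires both at once. For example, choosing a metric by minimizing the leave-one-out error of the nearest neighbor rule means optimizing over infinitely many nonlinear statistics. We then need to control
$$\sup_{g\in\mathcal G}\,|g(X)-\mathbb E g(X)|. \tag{1}$$

Individual tail bounds and small VC dimension do not suffice for this. On the uniform cube $\{\pm1\}^n$, every point indicator $g_a(x)=\mathbb 1[x=a]$ satisfies $\mathbb P(|g_a-\mathbb Eg_a|>t)\le 2\cdot2^{-nt^2}$, and their level sets have VC dimension at most two. Yet (1) equals $1-2^{-n}$. Chaining McDiarmid's inequality does not work directly either, because $g-g'$ can have sensitivity of order $1/n$ however close $g$ and $g'$ are in $L_2$.

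Existing approaches add further structure.

- **Covers in the supremum norm.** A class with a bounded Lipschitz parametrization can be discretized and handled by a union bound (see, e.g., Bubeck and Sellke, 2021). Statistics that jump at data-dependent parameter values need not have a finite cover.
- **U-processes.** VC theory extends to averages of kernels of fixed order (Nolan and Pollard, 1987; Arcones and Giné, 1993).
- **Weak interactions.** Maurer and Pontil (2019, Theorem 2) treat statistics $f(h(X))=f(h(X_1),\dots,h(X_n))$ with $h\in\mathcal H$. They prove
$$\mathbb E\sup_{h\in\mathcal H}\big[\mathbb Ef(h(X))-f(h(X))\big]\le\sqrt{2\pi}\,(2M+J)\;\mathbb E\,G(\mathcal H(X)). \tag{2}$$
Here $G$ is the unnormalized Gaussian average, $M$ is the coordinatewise Lipschitz constant of $f$, and $J$ is $n$ times a Lipschitz constant for its mixed second differences. The usual rate follows when these second differences are $O(1/n^2)$. Sensitivity $1/n$ only makes them $O(1/n)$.

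This leaves open whether any condition on interactions is needed.

> Does the bounded differences condition alone give uniform concentration over a class of finite VC dimension, at the same rate as for sample averages?

We prove that it does.

**Notation and Preliminaries.** The vector $X$ takes values in $\Omega=\Omega_1\times\dots\times\Omega_n$. Its coordinates are independent and need not be identically distributed. We write $\mathbb Eg=\mathbb Eg(X)$. Classes consist of countably many measurable functions, which avoids measurability issues. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\delta\in(0,1)$.

We write $\mathsf{vc}(\mathcal G)$ for the VC dimension of the level sets
$$\big\{\{x\in\Omega: g(x)>t\}: g\in\mathcal G,\ t\in\mathbb R\big\}.$$

A function $g$ has **bounded differences with norm $\sigma$** if changing coordinate $i$ changes $g$ by at most $c_i$, where $\sum_ic_i^2\le\sigma^2$. The $c_i$ may depend on $g$. Sensitivity $1/n$ means that every $c_i=1/n$, so that $\sigma=1/\sqrt n$.

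We call $g$ **$\sigma$-regular** if
$$\sum_{i=1}^n(\Delta_ig(x))^2\le\sigma^2\quad\text{for all }x,\qquad\text{where}\quad \Delta_ig(x)=g(x)-\inf_{y\in\Omega_i}g(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_n).$$
If $g$ has bounded differences with norm $\sigma$, then both $g$ and $-g$ are $\sigma$-regular. The published results used in the proofs are stated in Appendix A.

## 2. Our Contributions

### Main Result I: Uniform Concentration under Bounded Differences.

> **Main Result I (Theorems 5 and 10).** Suppose every $g\in\mathcal G$ has bounded differences with norm $\sigma$. With probability at least $1-\delta$,
> $$\sup_{g\in\mathcal G}|g(X)-\mathbb Eg|\le C\sigma\sqrt{\mathsf{vc}(\mathcal G)+\log(1/\delta)}.$$
> The dependence on $\sigma$ and $\mathsf{vc}(\mathcal G)$ is optimal.

There is no logarithmic factor, and no assumption on interactions, on the spaces $\Omega_i$, or on a parametrization of $\mathcal G$. A finite class has $\mathsf{vc}(\mathcal G)\le C\log(2|\mathcal G|)$, so the result contains the union bound up to a constant.

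### Main Result II: One-Sided Differences and Fast Rates.

Regularity is much weaker than bounded differences. A convex $1$-Lipschitz function on $[0,1]^n$ is $1$-regular, while its bounded differences norm can be $\sqrt n$. The entropy method gives a sub-Gaussian upper tail for one regular function. We make that bound uniform.

> **Main Result II (Theorem 5).** Suppose every $g\in\mathcal G$ is $\sigma$-regular. With probability at least $1-\delta$,
> $$\sup_{g\in\mathcal G}\,(g(X)-\mathbb Eg)\le C\sigma\sqrt{\mathsf{vc}(\mathcal G)+\log(1/\delta)}.$$
> Lower deviations satisfy the same bound multiplied by $\log(en)$.

Applying this to square roots gives relative deviation bounds, and hence fast rates, for self-bounding statistics.

### Main Result III: Learning from Few Instances.

In data-driven algorithm design, a utility class of pseudo-dimension $d$ is estimated from $m$ instances with error $O(\sqrt{d/m})$ (Gupta and Roughgarden, 2017; Balcan et al., 2021). This is vacuous for $m\le d$, however large the instances are. When the components of an instance are independent, we can count components instead.

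> **Main Result III (Theorem 7).** Suppose each instance has $n$ independent components. Let the utilities take values in $[0,1]$, have sensitivity $1/n$, and form a class of pseudo-dimension $d$. With probability at least $1-\delta$, the uniform estimation error from $m\ge1$ instances is at most
> $$C\sqrt{\frac{d\log(en)+\log(1/\delta)}{mn}}.$$

For $n=1$ this is the classical bound. For $m=1$ it shows that one large instance suffices. We also derive guarantees for tuning stable algorithms and for learning a nearest neighbor metric (Corollaries 8 and 9).

### Main Result IV: Gaussian Complexity Does Not Suffice.

Main Result I might suggest that $J$ can simply be deleted from (2). It cannot.

> **Main Result IV (Theorem 10).** There are examples with $M\cdot\mathbb E\,G(\mathcal H(X))\le n^{-1/2}$ in which the left side of (2) is at least $cn^{-1/4}$.

## 3. Discussion and Related Work

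**Nonlinear Statistics.** The closest earlier work is that of Maurer and Pontil (2019). Our question is the one their second-order hypothesis leaves open, although they do not state it as a conjecture. Their theorem remains preferable for a weakly interacting $f$ composed with a nonparametric class. Ours allows arbitrary interactions and does not require the form $f(h(X))$. To our knowledge, no bound on (1) was previously known in terms of sensitivity and VC dimension alone.

**Vector-Valued Poincaré Inequalities.** Pisier (1986) bounded the deviation of a Banach-valued function on the cube by a Rademacher sum of its discrete derivatives, with a factor $\log n$. Ivanisvili, van Handel and Volberg (2020) obtained a dimension-free version using biased signs. The idea of linearizing along the noise semigroup comes from this line of work. When all the $c_i$ are equal, their inequality, combined with symmetrization and chaining over the neighbors of a point, offers another route to Main Result I.

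For a $\sigma$-regular function, however, the discrete gradient can have norm of order $\sigma\sqrt n$. We therefore average derivatives over random faces of the cube. The main new step is Lemma 3, which extracts a summable bound from one-sided information about these averages.

**Other Ingredients.** The identity in Lemma 2(i) is a form of Owen's (1972) formula for the Shapley value, and related identities appear in Chatterjee (2008). Repeated halving is familiar from discrepancy theory (Matoušek, Welzl and Wernisch, 1993). Classes with finite $\mathsf{vc}(\mathcal G)$ are known as VC-major, and approximating them through level sets is standard (Dudley, 1999). The tail estimate in Lemma 6 follows the method of Gromov and Milman (1983).

**Stability.** Corollary 8 is a uniform version of the bound of Bousquet and Elisseeff (2002). For a single algorithm, a better dependence on the stability parameter is known (Feldman and Vondrák, 2019; Bousquet, Klochkov and Zhivotovskiy, 2020). Foster et al. (2019) analyze stable families through a Rademacher complexity of data-dependent hypothesis sets.

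**Limitations.** We do not know whether the factor $\log(en)$ for lower deviations in Main Result II is necessary. The logarithm in Main Result III is necessary when $d=m=1$, but we do not prove a matching lower bound for all $d$ and $m$.

## 4. Uniform Concentration from Covering Numbers

Our upper bounds all follow from one theorem. For a finitely supported product measure $\nu$ on $\Omega$, define the seminorm $\|f\|_\nu=\sqrt{\operatorname{Var}_\nu f}$. Let $N(\mathcal G,\nu,\eta)$ be the least number of balls of radius $\eta$ in this seminorm that cover $\mathcal G$. Centers of covers are always arbitrary.

**Definition.** A class $\mathcal G$ has *complexity $K\ge1$ at scale $\sigma$* if
$$\log N(\mathcal G,\nu,\eta\sigma)\le K\eta^{-3/2}$$
for every finitely supported product measure $\nu$ and every $\eta\in(0,1]$.

**Theorem 1.** *Let $\mathcal G$ be a class of $\sigma$-regular functions with complexity $K$ at scale $\sigma$. Then $\mathbb E\sup_g(g(X)-\mathbb Eg)\le C\sigma\sqrt K$. Moreover, each of the following holds with probability at least $1-\delta$:*
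$$\sup_g\,(g(X)-\mathbb Eg)\le C\sigma\sqrt{K+\log(1/\delta)}, \tag{3}$$
$$\sup_g|g(X)-\mathbb Eg|\le C\sigma\log(en)\sqrt{K+\log(1/\delta)}. \tag{4}$$
*If every $g$ has bounded differences with norm $\sigma$, then (4) holds without the factor $\log(en)$.*

**High-Level Strategy.** We begin on the Boolean cube. The deviation of a function at a point is an integral, against $dp/p$, of its linear parts on random faces of density $p$ through that point. Given the face, these linear parts form an ordinary Rademacher process, which chaining bounds by $C\sqrt K$.

To make the integral converge, we need a bound that decays with $p$. The maximizing function depends on the point but not on the face. Regularity then forces its coefficients that agree in sign with the point to be small. Lemma 3 turns this into a gain of a power of $p$.

To pass to general product spaces, we compare averages over $k$ and $2k$ copies of each coordinate. Each comparison is a problem on a cube and costs $C\sigma\sqrt{K/k}$.

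### 4.1 Linear Parts on Random Faces

For $\varepsilon\in\{\pm1\}^N$ and $S\subseteq[N]$, let $F(S,\varepsilon)$ be the face of points that agree with $\varepsilon$ outside $S$. For a function $u$ on the cube and a face $F$ with free coordinates $S$, define
$$b_F(u)=\big(\mathbb E[u(y)\,y_j]\big)_{j\in S}\in\mathbb R^S,\qquad y\text{ uniform on }F.$$
Let $\mathbb E_p$ denote expectation over a set $S$ that contains each coordinate independently with probability $p$. We write $\mathbb Eu$ for the mean of $u$ on the whole cube, and $\|\cdot\|$ for the Euclidean norm.

**Lemma 2.** *Fix a $1$-regular function $u:\{\pm1\}^N\to\mathbb R$ and a point $\varepsilon$. Write $b=b_{F(S,\varepsilon)}(u)$. Then:*

*(i) $\displaystyle u(\varepsilon)-\mathbb Eu=\int_0^1\mathbb E_p\langle\varepsilon_S,b\rangle\,\frac{dp}p$;*

*(ii) $\|b\|\le1$;*

*(iii) $\mathbb E_p\sum_{j\in S}(\varepsilon_jb_j)_+^2\le p$.*

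*Proof.* (i) The identity is linear in $u$ and does not use regularity, so it suffices to check monomials. Both sides vanish for constants. For $u(y)=\prod_{j\in A}y_j$ with $A\neq\emptyset$, we have $\langle\varepsilon_S,b\rangle=u(\varepsilon)\,\mathbb 1[|A\cap S|=1]$. The claim follows from $\int_0^1|A|(1-p)^{|A|-1}dp=1$.

(ii) Bessel's inequality bounds $\|b\|^2$ by the variance of $u$ on the face. This variance is at most $1$ by the Efron–Stein inequality (Lemma A.1).

(iii) Given $S$, let $y$ be uniform on $F(S,\varepsilon)$, and let $y^{(j)}$ be $y$ with coordinate $j$ flipped. For $j\in S$,
$$\varepsilon_jb_j=\tfrac12\,\mathbb E\big[u(y)-u(y^{(j)})\mid S,\ y_j=\varepsilon_j\big].$$
Jensen's inequality gives
$$(\varepsilon_jb_j)_+^2\le\tfrac12\,\mathbb E\big[(\Delta_ju(y))^2\,\mathbb 1[y_j=\varepsilon_j]\mid S\big].$$
Now average over $S$ and condition on $y$ instead. The pairs $(\mathbb 1[j\in S],y_j)$ are independent across $j$. Hence, on the event $y_j=\varepsilon_j$,
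$$\mathbb P(j\in S\mid y)=\frac{p/2}{1-p/2}\le p.$$
The left side of (iii) is therefore at most $\frac p2\,\mathbb E\sum_j(\Delta_ju(y))^2\le p$. ∎

**Lemma 3.** *Let $\mathcal U$ be a finite class of $1$-regular functions on $\{\pm1\}^N$, and let $K\ge1$. Suppose that, for every face $F$ and every $\eta\in(0,1]$, the set $B_F=\{b_F(u):u\in\mathcal U\}$ can be covered by at most $\exp(K\eta^{-3/2})$ Euclidean balls of radius $\eta$. Then, for uniform $\varepsilon$ and every $q\ge2$:*

*(a) $\mathbb E\max_u(u(\varepsilon)-\mathbb Eu)\le C\sqrt K$;*

*(b) $\big\|\max_u|u(\varepsilon)-\mathbb Eu|\big\|_{L_q}\le C\log(eN)\sqrt{K+q}$.*

*Proof.* Fix $p\in(0,1]$, draw $S$ independently of $\varepsilon$, and put $F=F(S,\varepsilon)$. Conditionally on $F$, the set $B_F$ is fixed and $\varepsilon_S$ is uniform.

Let $\psi:\mathbb R^S\to\mathbb R^S$ be $1$-Lipschitz and map $B_F$ into the centered ball of radius $\rho\le1$. Such a map does not increase covering numbers. Apply Dudley's inequality (Lemma A.2) conditionally on $F$. Since $\int_0^\rho\eta^{-3/4}d\eta=4\rho^{1/4}$, we obtain
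$$\Big\|\max_{b\in B_F}|\langle\varepsilon_S,\psi(b)\rangle|\Big\|_{L_q}\le C\big(\sqrt K\rho^{1/4}+\rho\sqrt q\big). \tag{5}$$

*Part (a).* Let $u^*$ attain the maximum, with ties broken in a fixed order. Put
$$b^*=b_F(u^*),\qquad Q=\sum_{j\in S}(\varepsilon_jb_j^*)_+^2.$$
The function $u^*$ depends on $\varepsilon$ and not on $S$. Lemma 2(iii), applied conditionally on $\varepsilon$, therefore gives $\mathbb EQ\le p$.

Set $r=p^{1/4}$ and $\tau=r^2/\sqrt K$. For a vector $b$, let $\bar b$ be its coordinatewise truncation to $[-\tau,\tau]$. If $\varepsilon_jb_j\le\tau$, then $\varepsilon_jb_j\le\varepsilon_j\bar b_j$. Otherwise $\varepsilon_j\bar b_j>0$ and $\varepsilon_jb_j\le(\varepsilon_jb_j)^2/\tau$. Thus
$$\langle\varepsilon_S,b^*\rangle\le\langle\varepsilon_S,\bar b^*\rangle+Q/\tau. \tag{6}$$

We next show that the truncated vector is short. For every real $t$, we have $t^2=2(\varepsilon_jt)_+^2-\varepsilon_jt|t|$. Summing over $j\in S$ gives
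$$\|\bar b^*\|^2\le2Q+\max_{b\in B_F}\Big|\sum_{j\in S}\varepsilon_j\bar b_j|\bar b_j|\Big|.$$
The map $b\mapsto(\bar b_j|\bar b_j|/(2\tau))_j$ is $1$-Lipschitz and fixes the origin. By Lemma 2(ii), it maps $B_F$ into the unit ball. Using (5) with $\rho=1$ and $q=2$,
$$\mathbb E\|\bar b^*\|^2\le2p+C\tau\sqrt K\le Cr^2. \tag{7}$$

Let $\Pi_r$ be the Euclidean projection onto the centered ball of radius $r$, and define
$$W=\max_{b\in B_F}|\langle\varepsilon_S,\Pi_r\bar b\rangle|.$$
By (5) with $\rho=r$, we have $\|W\|_{L_2}\le C\sqrt K\,r^{1/4}$. Also $\bar b^*=\max\{1,\|\bar b^*\|/r\}\,\Pi_r\bar b^*$. Cauchy–Schwarz and (7) now give
$$\mathbb E\langle\varepsilon_S,\bar b^*\rangle\le\mathbb E\big[(1+\|\bar b^*\|/r)\,W\big]\le C\sqrt K\,r^{1/4}.$$
Substituting into (6),
$$\mathbb E\langle\varepsilon_S,b^*\rangle\le C\sqrt K\,p^{1/16}+\sqrt K\,p^{1/2}.$$
Integrating against $dp/p$ and applying Lemma 2(i) to $u^*$ proves (a).

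*Part (b).* By Lemma 2(i),
$$\max_u|u(\varepsilon)-\mathbb Eu|\le\int_0^1\mathbb E_p\max_{b\in B_F}|\langle\varepsilon_S,b\rangle|\,\frac{dp}p.$$
The inner maximum is at most $|S|$, and $\mathbb E_p|S|=Np$. So the range $p\le1/N$ contributes at most $1$. On the remaining range, use Minkowski's and Jensen's inequalities, followed by (5) with $\psi$ the identity. This range contributes at most $C(\sqrt K+\sqrt q)\log N$ to the $L_q$ norm. ∎

### 4.2 From the Cube to Product Spaces

Fix $k\ge1$ and points $x_i^a\in\Omega_i$ for $i\in[n]$ and $a\in[2k]$. For $\varepsilon\in\{\pm1\}^{[n]\times[k]}$ and $I\in[k]^n$, define $Y=Y(\varepsilon,I)\in\Omega$ by
$$Y_i=\begin{cases}x_i^{I_i}&\text{if }\varepsilon_{i,I_i}=1,\\ x_i^{I_i+k}&\text{if }\varepsilon_{i,I_i}=-1.\end{cases}$$
With $I$ uniform, put $u_g(\varepsilon)=\sqrt k\;\mathbb E_I\,g(Y(\varepsilon,I))$.

**Lemma 4.** *Let $\mathcal G$ be a finite class of $1$-regular functions with complexity $K$ at scale $1$. Then $\{u_g:g\in\mathcal G\}$ satisfies the hypotheses of Lemma 3 with the same $K$.*

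*Proof.* Flipping $\varepsilon_{i,a}$ changes $Y$ only when $I_i=a$, and then only in coordinate $i$. By Cauchy–Schwarz,
$$\Delta_{i,a}u_g(\varepsilon)\le\sqrt k\;\mathbb E_I\big[\Delta_ig(Y)\,\mathbb 1[I_i=a]\big]\le\Big(\mathbb E_I\big[(\Delta_ig(Y))^2\,\mathbb 1[I_i=a]\big]\Big)^{1/2}.$$
Squaring and summing over $(i,a)$ shows that $u_g$ is $1$-regular.

Fix a face $F$ with free coordinates $S$. Let $\varepsilon$ be uniform on $F$ and independent of $I$. The coordinate $Y_i$ depends only on $I_i$ and the $i$th row of $\varepsilon$. Hence the law $\nu$ of $Y$ is a finitely supported product measure.

The variables
$$\chi_{i,a}=\sqrt k\,\varepsilon_{i,a}\,\mathbb 1[I_i=a],\qquad(i,a)\in S,$$
are centered and orthonormal. On the event $I_i\ne a$, the vector $Y$ does not depend on $\varepsilon_{i,a}$. So, for any function $f$ on $\Omega$,
$$b_F(u_f)_{i,a}=\sqrt k\;\mathbb E[f(Y)\,\varepsilon_{i,a}]=\mathbb E[f(Y)\,\chi_{i,a}].$$
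Bessel's inequality gives $\|b_F(u_f)\|\le\|f\|_\nu$. The map $f\mapsto b_F(u_f)$ is linear, so it sends an $\eta$-cover of $\mathcal G$ to an $\eta$-cover of $B_F$. ∎

*Proof of Theorem 1.* By scaling, take $\sigma=1$. Subclasses inherit the hypotheses, so by monotone convergence we may assume that $\mathcal G$ is finite.

Let $X^1,X^2,\dots$ be independent copies of $X$, and define
$$A_kg=k^{-n}\sum_{a\in[k]^n}g(X_1^{a_1},\dots,X_n^{a_n}).$$
Then $A_1g=g(X^1)$ and $\mathbb EA_kg=\mathbb Eg$. Each of the $nk$ variables changes $A_kg$ by at most $1/k$, so Lemma A.1 gives $\operatorname{Var}(A_kg)\le n/k$. As $\mathcal G$ is finite,
$$\mathbb E\max_g|A_kg-\mathbb Eg|\longrightarrow0\qquad(k\to\infty). \tag{8}$$

Construct $u_g$ from the points $x_i^a=X_i^a$, $a\le2k$. Its mean over the cube is $\mathbb E_\varepsilon u_g=\sqrt k\,A_{2k}g$. For a fixed $\varepsilon$, swap $X_i^a$ with $X_i^{a+k}$ whenever $\varepsilon_{i,a}=-1$. This preserves the joint law of the array, leaves $A_{2k}g$ unchanged, and turns $A_kg$ into $u_g(\varepsilon)/\sqrt k$. Average over $\varepsilon$, and apply Lemmas 4 and 3(a) conditionally on the array:
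$$\mathbb E\max_g(A_kg-A_{2k}g)=\frac1{\sqrt k}\,\mathbb E\max_g\big(u_g(\varepsilon)-\mathbb E_\varepsilon u_g\big)\le C\sqrt{K/k}.$$
Summing over $k=1,2,4,\dots$ and using (8) proves the bound in expectation.

Let $f=\max_g(g-\mathbb Eg)$. If $g$ attains this maximum at $x$, then $\Delta_if(x)\le\Delta_ig(x)$ for every $i$. So $f$ is $1$-regular, and Lemma A.1 gives (3).

For (4), take $k=1$. Jensen's inequality and the same swaps give
$$\begin{aligned}
\Big\|\max_g|g(X)-\mathbb Eg|\Big\|_{L_q}
&\le\Big\|\max_g|g(X^1)-g(X^2)|\Big\|_{L_q}\\
&=\Big\|\max_g|u_g(\varepsilon)-u_g(-\varepsilon)|\Big\|_{L_q}\\
&\le2\Big\|\max_g|u_g(\varepsilon)-\mathbb E_\varepsilon u_g|\Big\|_{L_q}.
\end{aligned}$$
Lemma 3(b) bounds the last expression by $C\log(en)\sqrt{K+q}$. Markov's inequality with $q=2+\log(1/\delta)$ proves (4).

Under bounded differences, $-\mathcal G$ is also $1$-regular and has the same covering numbers. Applying (3) to $\mathcal G$ and $-\mathcal G$, each with $\delta/2$, proves the final assertion. ∎

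## 5. Uniform Concentration from the VC Dimension

**Theorem 5.** *Let $v=\mathsf{vc}(\mathcal G)<\infty$ and $D=C\sqrt{v+\log(1/\delta)}$. Each conclusion below holds with probability at least $1-\delta$, simultaneously for all $g\in\mathcal G$.*

*(a) If every $g$ has bounded differences with norm $\sigma$, then $|g(X)-\mathbb Eg|\le\sigma D$.*

*(b) If every $g$ is $\sigma$-regular, then $-\sigma D\log(en)\le g(X)-\mathbb Eg\le\sigma D$.*

*(c) If every $g$ is nonnegative and satisfies $\sum_i(\Delta_ig)^2\le g$, then*
$$-D\log(en)\le\sqrt{g(X)}-\sqrt{\mathbb Eg}\le D.$$

In particular, part (c) gives $\mathbb Eg\le2g(X)+2D^2\log^2(en)$. For the normalized statistics $g/n$, this is a rate of order $v\log^2(en)/n$.

**High-Level Strategy.** Under every product measure, a $\sigma$-regular function has exponential tails at scale $\sigma$. After centering, it is therefore well approximated by a staircase whose number of steps does not depend on $n$. Each step is a level set, and the level sets have small covers.

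**Lemma 6.** *A class of $\sigma$-regular functions with $\mathsf{vc}(\mathcal G)=v$ has complexity $Cv$ at scale $\sigma$.*

*Proof.* Take $\sigma=1$. Note that $v\ge1$, since $\emptyset$ and $\Omega$ are level sets. Fix a finitely supported product measure $\nu$ and let $Y\sim\nu$. For $g\in\mathcal G$, write $\mu=\mathbb Eg(Y)$ and $\pi(t)=\mathbb P(|g(Y)-\mu|>t)$.

*Tails.* Let $Y^{(i)}$ be $Y$ with coordinate $i$ resampled. For a $1$-Lipschitz function $\phi$, Lemma A.1 and exchangeability give
$$\operatorname{Var}\phi(g(Y))\le\sum_i\mathbb E\Big[\big(\phi(g(Y))-\phi(g(Y^{(i)}))\big)^2\,\mathbb 1[g(Y)>g(Y^{(i)})]\Big].$$
On the indicated event, $0<g(Y)-g(Y^{(i)})\le\Delta_ig(Y)\le1$. Consequently,
$$\operatorname{Var}\phi(g(Y))\le\mathbb P\big(\phi\text{ is not constant on }[g(Y)-1,g(Y)]\big). \tag{9}$$
In particular, $\operatorname{Var}g(Y)\le1$.

For $t\ge1$, take $\phi(s)=(|s-\mu|-t-1)_+$ and put $V=\phi(g(Y))$. The right side of (9) is at most $\pi(t)$. Chebyshev's inequality gives $\mathbb P(V=0)\ge3/4$, and Cauchy–Schwarz gives $(\mathbb EV)^2\le\mathbb P(V\ne0)\,\mathbb EV^2$. Therefore
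$$\pi(t)\ge\operatorname{Var}V\ge\tfrac34\,\mathbb EV^2\ge3\pi(t+3).$$
It follows that $\pi(t)\le Ce^{-t/3}$ for all $t\ge0$.

*Covering.* Fix $\eta\in(0,1]$. Set $L=\lceil C\eta^{-1}\log(e/\eta)\rceil$ and $R=L\eta$. For a large enough constant, the tail bound gives $\|(|g-\mu|-R)_+\|_{L_2(\nu)}\le\eta$. The staircase
$$h_g=-R+\eta\sum_{l=1}^{2L}\mathbb 1[g>\mu-R+l\eta]$$
is pointwise within $\eta$ of the truncation of $g-\mu$ to $[-R,R]$. Hence $\|g-\mu-h_g\|_{L_2(\nu)}\le2\eta$.

By Lemma A.3, the indicators of all level sets have an $L_2(\nu)$ cover of radius $1/(2L)$ and log-cardinality at most $Cv\log(eL)$. Replace each indicator in $h_g$ by an element of this cover. This adds error at most $\eta$. The seminorm $\|\cdot\|_\nu$ ignores constants and is bounded by the $L_2(\nu)$ norm, so
$$\log N(\mathcal G,\nu,3\eta)\le CvL\log(eL)\le Cv\,\eta^{-1}\log^2(e/\eta)\le Cv\,\eta^{-3/2}.$$
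Replacing $\eta$ by $\eta/3$ completes the proof. ∎

*Proof of Theorem 5.* Parts (a) and (b) follow from Theorem 1 and Lemma 6.

For (c), whenever $g(x)>0$,
$$\Delta_i\sqrt g\,(x)=\sqrt{g(x)}-\sqrt{g(x)-\Delta_ig(x)}\le\frac{\Delta_ig(x)}{\sqrt{g(x)}}.$$
When $g(x)=0$, the left side vanishes. So $\sqrt g$ is $1$-regular, and it has the same level sets as $g$. Apply (b) to the square roots. Since $\operatorname{Var}\sqrt{g(X)}\le1$, we have $0\le\sqrt{\mathbb Eg}-\mathbb E\sqrt g\le1$, and (c) follows. ∎

## 6. Applications to Learning

### 6.1 Configuring an Algorithm from Few Instances

**Theorem 7.** *Let $\mathcal U$ be a class of functions $\Omega\to[0,1]$ with pseudo-dimension at most $d$, where $d\ge1$. Suppose each has bounded differences with norm $\sigma$. Let $X^1,\dots,X^m$ be independent copies of $X$. With probability at least $1-\delta$,*
$$\sup_{u\in\mathcal U}\Big|\frac1m\sum_{t=1}^mu(X^t)-\mathbb Eu\Big|\le C\sigma\sqrt{\frac{d\log(e+1/\sigma)+\log(1/\delta)}m}.$$

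*Proof.* For a function $f$ on $\Omega$, let $\tilde f(x^1,\dots,x^m)=\frac1m\sum_tf(x^t)$. As a function of $mn$ coordinates, each $\tilde u$ has bounded differences with norm $\sigma/\sqrt m$.

Let $\nu=\nu_1\otimes\dots\otimes\nu_m$ be a finitely supported product measure on these coordinates, and put $\bar\nu=\frac1m\sum_t\nu_t$. Then
$$\|\tilde f\|_\nu^2=\frac1{m^2}\sum_t\operatorname{Var}_{\nu_t}f\le\frac1m\|f\|_{L_2(\bar\nu)}^2.$$
So an $L_2(\bar\nu)$ cover of $\mathcal U$ at radius $\eta\sigma$ gives a cover of $\{\tilde u\}$ at radius $\eta\sigma/\sqrt m$. By Lemma A.3, its log-cardinality can be taken to be at most
$$Cd\log\big(e+1/(\eta\sigma)\big)\le Cd\log(e+1/\sigma)\,\eta^{-3/2}.$$
Apply Theorem 1 at scale $\sigma/\sqrt m$. ∎

Main Result III is the case $\sigma=1/\sqrt n$.

### 6.2 Tuning a Stable Algorithm on Its Training Sample

Let $X_1,\dots,X_n,Z$ be i.i.d. Let $\ell_\theta(x;z)\in[0,1]$ be the loss at $z$ of a model trained on $x$ with hyperparameter $\theta$. Its generalization gap is
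$$g_\theta(x)=\mathbb E\,\ell_\theta(x;Z)-\frac1n\sum_i\ell_\theta(x;x_i).$$

**Corollary 8.** *Suppose that replacing one training point changes $\ell_\theta(x;z)$ by at most $\beta$, for all $\theta,x,z$. Suppose the functions $(x,z)\mapsto\ell_\theta(x;z)$ have pseudo-dimension at most $d$, where $d\ge1$. With probability at least $1-\delta$,*
$$\sup_\theta|g_\theta(X)|\le C(1+n\beta)\sqrt{\frac{d\log(en)+\log(1/\delta)}n}.$$

The rule that selects $\theta$ from the training sample may therefore be arbitrarily unstable.

*Proof.* Changing one coordinate changes $g_\theta$ by at most $2\beta+1/n$, so we may take $\sigma=(1+2n\beta)/\sqrt n$. Exchanging $X_i$ and $Z$ shows that $|\mathbb Eg_\theta|\le\beta$.

Given a finitely supported product measure $\nu$, draw $Y\sim\nu$ and a uniform index $i$, independently of each other and of $Z$. Let $Q$ be the equal mixture of the laws of $(Y,Z)$ and $(Y,Y_i)$. By Jensen's inequality, the linear map from a loss $\ell$ to its gap $g$ satisfies $\|g\|_\nu\le2\|\ell\|_{L_2(Q)}$. Since $\sigma\ge n^{-1/2}$, Lemma A.3 shows that the gaps have complexity $Cd\log(en)$ at scale $\sigma$. Apply Theorem 1. ∎

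### 6.3 Learning a Nearest Neighbor Metric

Let $(Z_i,Y_i)$, $i\le n$, be i.i.d. labeled examples with $Z_i\in\mathbb R^d$ and $n\ge2$. For $W\in\mathbb Q^{r\times d}$, let $\mathrm{nn}_W(i)$ be the index $j\ne i$ that lexicographically minimizes $(\|WZ_i-WZ_j\|,\,|i-j|,\,j)$. The leave-one-out error is
$$L_W=\frac1n\sum_i\mathbb 1\big[Y_{\mathrm{nn}_W(i)}\ne Y_i\big].$$
Its mean is the expected test error of the rule trained on $n-1$ examples, where ties are broken by inserting the test point at a random position. This statistic is discontinuous in $W$, and its second differences can be of order $1/n$.

**Corollary 9.** *For every distribution, with probability at least $1-\delta$,*
$$\sup_W|L_W-\mathbb EL_W|\le C\,3^r\sqrt{\frac{rd\log n+\log(1/\delta)}n}.$$

*Proof.* Fix $W$ and $j$, and count the indices $i$ with $\mathrm{nn}_W(i)=j$. At most two have $WZ_i=WZ_j$, namely the predecessor and successor of $j$ among the indices at that location.

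For any two others $i,i'$, the side opposite $WZ_j$ is a longest side of the triangle with vertices $WZ_i,WZ_{i'},WZ_j$. The angle at $WZ_j$ is thus at least $60^\circ$. The unit directions from $WZ_j$ to these points are $1$-separated, so a volume comparison bounds their number by $3^r$.

Changing example $j$ affects only its own term and the terms whose neighbor is $j$ before or after the change. Hence $L_W$ changes by at most $(2\cdot3^r+5)/n$.

Now suppose the level sets shatter $s\ge rd$ samples. The values of $L_W$ on these samples are determined by the signs of at most $sn^3$ quadratic polynomials in $W$. There are at most $n+2$ inequivalent thresholds. Lemma A.4 gives
$$2^s\le(n+2)\left(\frac{16e\,sn^3}{rd}\right)^{rd},$$
so $s\le Crd\log n$. Apply Theorem 5(a). ∎

## 7. Lower Bounds

**Theorem 10.**

*(a) For $1\le v\le n$, there is a class on the uniform cube with sensitivity $1/n$ and $\mathsf{vc}(\mathcal G)\le v+1$ such that $\mathbb E\sup_g(g(X)-\mathbb Eg)\ge\frac14\sqrt{v/n}$.*

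*(b) For all large $n$, there is a $[0,1]$-valued class on the uniform cube with sensitivity $1/n$ and pseudo-dimension at most one such that $\mathbb E\sup_g(g(X)-\mathbb Eg)\ge c\sqrt{\log n/n}$.*

*(c) For every perfect square $n$, there are independent variables, a finite class $\mathcal H$, and a function $f:[-2,2]^n\to\mathbb R$ with $M=1/n$ and $\mathbb E\,G(\mathcal H(X))\le\sqrt n$, for which the left side of (2) is at least $\frac3{32}n^{-1/4}$.*

*Proof.* (a) Take $v$ disjoint blocks of $l=\lfloor n/v\rfloor$ coordinates, with sums $S_1,\dots,S_v$. For $w\in\{\pm1\}^v$, let $g_w=\frac1{2n}\sum_bw_bS_b$. The level sets are halfspaces in $(S_1,\dots,S_v)$, so their VC dimension is at most $v+1$. Each $g_w$ has mean zero. Khintchine's inequality and $l\ge n/(2v)$ give
$$\mathbb E\max_wg_w=\frac v{2n}\,\mathbb E|S_1|\ge\frac v{2n}\sqrt{l/2}\ge\frac14\sqrt{v/n}.$$

(b) Let $L=\lfloor n^{1/4}\rfloor$, and draw independent uniform sign vectors $w^1,\dots,w^L$. Let $f_k(x)$ be the truncation of $\langle w^k,x\rangle/(2n)$ to $[0,1/L]$, and put $g_k=(k-1)/L+f_k$. Then $0\le g_1\le\dots\le g_L\le1$, so the pseudo-dimension is at most one. For every choice of the vectors, $\mathbb Ef_k\le1/(2\sqrt n)$.

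For fixed $x$, the variables $\langle w^k,x\rangle$ are independent sums of $n$ random signs. For a small constant $c'$ and large $n$, the standard binomial lower tail estimate shows that each exceeds $2c'\sqrt{n\log n}$ with probability at least $n^{-1/8}$. So $\max_kf_k(x)\ge c'\sqrt{\log n/n}$ with probability at least $1/2$. Averaging over $x$, some choice of the vectors satisfies
$$\mathbb E\max_k(g_k(X)-\mathbb Eg_k)\ge\frac{c'}2\sqrt{\frac{\log n}n}-\frac1{2\sqrt n}.$$

(c) Write $n=m^2$ and split $[n]$ into $m$ blocks of size $m$. Let $b(i)$ be the block containing $i$. Take $X_i=(i,\varepsilon_i)$ with independent uniform signs $\varepsilon_i$. For $w\in\{\pm1\}^m$, define
$$h_w(i,e)=e+\frac{w_{b(i)}}{\sqrt m},\qquad f(s)=\frac1n\sum_{b=1}^m\Big|\sum_{i:\,b(i)=b}s_i\Big|.$$
Then $M=1/n$. For independent standard Gaussians $\gamma_i$,
$$G(\mathcal H(X))=\mathbb E_\gamma\max_w\sum_i\gamma_ih_w(X_i)=m\sqrt{2/\pi}\le\sqrt n.$$

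Let $S_b$ be the sum of the signs in block $b$, so that $f(h_w(X))=\frac1n\sum_b|S_b+w_b\sqrt m|$. By symmetry, its mean is $\frac1m\mathbb E\max\{|S_1|,\sqrt m\}$ for every $w$. Its minimum over $w$ has mean $\frac1m\mathbb E\big||S_1|-\sqrt m\big|$. The left side of (2) therefore equals
$$\frac1m\,\mathbb E\min\{|S_1|,\sqrt m\}.$$
Since $\mathbb ES_1^2=m$ and $\mathbb ES_1^4\le3m^2$, the Paley–Zygmund inequality gives $\mathbb P(|S_1|\ge\sqrt m/2)\ge3/16$. The last display is thus at least $3/(32\sqrt m)$. ∎

## Appendix A. Auxiliary Lemmas

**Lemma A.1** (Boucheron, Lugosi and Massart, 2013, Theorems 3.1 and 6.7). *Let $X^{(i)}$ be $X$ with coordinate $i$ independently resampled. For square-integrable $f$,*
$$\operatorname{Var}f(X)\le\frac12\sum_i\mathbb E\big(f(X)-f(X^{(i)})\big)^2=\sum_i\mathbb E\big(f(X)-f(X^{(i)})\big)_+^2.$$
*If $f$ is $\sigma$-regular, then $\mathbb P(f(X)>\mathbb Ef+t)\le e^{-t^2/(2\sigma^2)}$ for all $t>0$.*

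**Lemma A.2** (Dudley's inequality; see Vershynin, 2018, Section 8.1). *Let $B$ be a finite subset of the centered Euclidean ball of radius $\rho$, with covering numbers $N(B,\eta)$. For uniform signs $\varepsilon$ and $q\ge1$,*
$$\Big\|\max_{b\in B}|\langle\varepsilon,b\rangle|\Big\|_{L_q}\le C\Big(\int_0^\rho\sqrt{\log N(B,\eta)}\,d\eta+\rho\sqrt q\Big).$$

**Lemma A.3** (Haussler, 1995). *Let a class of $[0,1]$-valued functions have pseudo-dimension at most $d$, where $d\ge1$. For every probability measure $Q$ and every $s>0$, it has an $L_2(Q)$ cover of radius $s$ and log-cardinality at most $Cd\log(e+1/s)$. For indicators of sets, the pseudo-dimension equals the VC dimension.*

**Lemma A.4** (Warren's bound; see Goldberg and Jerrum, 1995). *If $s\ge p$, then $s$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eDs/p)^p$ sign patterns in $\{-1,0,1\}^s$.*
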